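# The Sharp Threshold for Support Recovery in Sparse Linear Regression under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection is often run on sensitive records, so it matters how strong a signal must be before its support can be released privately. Without privacy, this threshold is known with its exact constant. Under pure $\epsilon$-Differential Privacy (DP), the known upper and lower bounds do not match. We determine the threshold up to a factor $1+o(1)$ for linear regression with $n$ records, $p$ standard Gaussian covariates, $k=o(p)$ nonzero coefficients and unit noise, when $n\epsilon$ is large compared with $k\log p$. It is the larger of the non-private threshold and the solution $\theta$ of
$$n\,\mathbb E\,h_{\epsilon/2}(\sqrt k\,\theta\,\zeta)=k\log(p/k),$$
where $h_c$ is the Huber function and $\zeta$ is a product of two independent standard Gaussians. Under strong privacy, this solution is asymptotic to $\pi\sqrt k\log(p/k)/(n\epsilon)$. We also determine the fraction of the support that can be found below the threshold. Strong privacy replaces the non-private all-or-nothing transition with a quadratic curve. Our upper bound rests on a new inequality that counts the supports lying near an arbitrary dataset. It allows an exponential mechanism to run without the usual loss of a factor two in the budget. The results are information-theoretic, and our selector is not computationally efficient.

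## 1 Introduction

Consider a study that measures $p$ genetic markers and one clinical outcome on each of $n$ participants. Only $k$ markers affect the outcome, and the investigators want to publish which ones. The published list depends on every participant's record, so it may leak information about them. Differential Privacy (Dwork et al., 2006) limits this leakage, but weak effects may then become impossible to find. The investigators need to know how weak an effect can be and still be found.

We study this question for *pure $\epsilon$-DP with a trusted curator, in sparse linear regression with Gaussian design*. The noise has unit variance, and $\theta$ is a lower bound on the magnitude of the nonzero coefficients.

**Related Works.** Without privacy, the limits of support recovery are well understood (Wainwright, 2009; Genovese et al., 2012; Ji and Jin, 2012; Ndaoud and Tsybakov, 2020). When $n$ is large compared with $k\log p$, the boundary for exact recovery is
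$$\theta_{\rm np}\triangleq\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n}.\tag{1}$$
Partial recovery exhibits an all-or-nothing transition, where the recoverable fraction of the support jumps from zero to one (Reeves et al., 2019).

Private support recovery was studied by Kifer et al. (2012) and Thakurta and Smith (2013). Under pure DP, Roy et al. (2024) and Prastakos et al. (2025) apply the exponential mechanism to best subset selection on bounded data. Their sufficient conditions need $\theta^2$ to be at least of order $\log(p)/(n\epsilon)$. Butucea et al. (2020) treat sparse means under local privacy.

The closest work is that of Gu and Cai (2026), who prove minimax bounds for exact support recovery under $(\epsilon,\delta)$-DP. For $\epsilon/\{k(p-k)\}\le\delta\le\epsilon/16$, their bounds match up to constants for bounded noise, and up to a factor $\sqrt{\log n}$ for sub-Gaussian noise. This range excludes pure DP. To our knowledge, no private counterpart of (1) is known. This leaves two questions.

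> Q1. *What is the threshold for exact support recovery under $\epsilon$-DP, including its constant?*
>
> Q2. *How much of the support can be found privately below this threshold?*

**Aim and Contributions.** We answer both questions in the regime of Assumption 1 below.

1. *Lower bound.* Theorem 1 gives a threshold $\theta_q$ below which no private selector finds $q$ true variables, where $q$ is any constant fraction of $k$. Exact recovery is impossible below $\max\{\theta_{\rm np},\theta_k\}$. In both cases, the success probability tends to zero.

2. *List-size inequality.* Proposition 2 bounds the number of supports that can be made plausible by editing a given number of records. It holds for every dataset, including datasets that no regression model would plausibly produce.

3. *Algorithm and matching upper bound.* Algorithm 1 is an exponential mechanism with two slopes. It is $\epsilon$-DP (Proposition 3) and attains both thresholds up to a factor arbitrarily close to one (Theorem 4).

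## 2 Background

**Sparse regression.** A dataset $x=(x_1,\dots,x_n)$ consists of records $x_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$. Under the parameter $\beta$, the records are independent, with
$$X_i\sim N(0,I_p),\qquad Y_i=\langle X_i,\beta\rangle+\xi_i,\qquad \xi_i\sim N(0,1)\text{ independent of }X_i .$$
Any other known noise level reduces to this one by scaling. We write $S=\operatorname{supp}\beta$ and
$$\mathcal B(\theta)\triangleq\{\beta:\ |S|=k,\ \ |\beta_j|\ge\theta\text{ for all }j\in S,\ \ \|\beta\|_2\le R\}.$$

**Differential Privacy.** A *selector* $\mathcal M$ maps a dataset to a random set $\hat S\subseteq[p]$ with at most $k$ elements. It may depend on $k$, $R$ and $\theta$. It is $\epsilon$-DP if $\mathcal M_x(E)\le e^\epsilon\mathcal M_{x'}(E)$ for every event $E$ and all $x,x'$ that differ in one record. Iterating gives *group privacy*: $\mathcal M_x(E)\le e^{\epsilon d_{\rm Ham}(x,x')}\mathcal M_{x'}(E)$ for all $x,x'$, where $d_{\rm Ham}$ counts the records that differ.

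**Asymptotic regime.** The parameters $p,k,R,\epsilon$ may depend on $n$. So may an integer $q\le k$, the number of variables that we aim to find. Limits are taken as $n\to\infty$.

**Assumption 1.** We have $0<\epsilon\le1$, $R\ge1$, $p/k\to\infty$, $k\log(pR)=o(n\epsilon)$ and $\liminf q/k>0$.

This assumption is in force throughout. Set $H\triangleq q\log(p/k)$. Then $H\to\infty$ and $k=o(H)$. Since $j\log(ek/j)\le k$ for $j\le k$, we have
$$\log\binom pj\le \frac jq\,H+k\qquad(j\le k).\tag{2}$$

**The private information function.** Let $\psi_c(z)\triangleq\max\{-c,\min\{z,c\}\}$. The Huber function is
$$h_c(z)\triangleq z\psi_c(z)-\tfrac12\psi_c(z)^2=\tfrac12\psi_c(z)^2+c\,|z-\psi_c(z)|.\tag{3}$$
Let $\zeta$ be the product of two independent standard Gaussians, so that $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|=2/\pi$. Define
$$D_\epsilon(\rho)\triangleq\mathbb E\,h_{\epsilon/2}(\rho\zeta)=\rho^2\,\mathbb E\,h_{\epsilon/(2\rho)}(\zeta).$$
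This function is convex and strictly increasing on $[0,\infty)$, and it vanishes at zero. From $\frac12\min\{z^2,c|z|\}\le h_c(z)\le\min\{z^2/2,c|z|\}$ we get, for an absolute constant $c_0>0$,
$$c_0\min\{\rho^2,\epsilon\rho\}\le D_\epsilon(\rho)\le\min\{\rho^2/2,\ \epsilon\rho/\pi\}.\tag{4}$$
By dominated convergence, $D_\epsilon(\rho)\sim\rho^2/2$ when $\epsilon/\rho\to\infty$, and $D_\epsilon(\rho)\sim\epsilon\rho/\pi$ when $\epsilon/\rho\to0$.

Our thresholds $\theta_q$ and $\theta^\star$ are defined by
$$n\,D_\epsilon(\theta_q\sqrt q)=q\log(p/k),\qquad \theta^\star\triangleq\max\{\theta_{\rm np},\theta_k\}.\tag{5}$$
We write $\rho_0\triangleq\theta_q\sqrt q$. By (4) and Assumption 1, $\rho_0\to0$ and $\theta^\star\sqrt k\to0$.

## 3 Recovery Lower Bound under $\epsilon$-DP

**Theorem 1 (Lower bound).** *Fix $\eta\in(0,1)$. Every sequence of $\epsilon$-DP selectors satisfies the following.*

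*(a) If $\theta\le(1-\eta)\theta_q$, then $\inf_{\beta\in\mathcal B(\theta)}\Pr_\beta[\,|\hat S\cap S|\ge q\,]\to0$.*

*(b) If $\theta\le(1-\eta)\theta^\star$, then $\inf_{\beta\in\mathcal B(\theta)}\Pr_\beta[\hat S=S]\to0$.*

**Implications of Theorem 1.** Theorem 4 shows that both bounds are attained, which gives the following picture.

(a) *There are two privacy regimes.* From (4) and (5),
$$\theta_q\sim\begin{cases}\sqrt{2\log(p/k)/n}&\text{if }\epsilon\gg\sqrt{k\log(p/k)/n},\\[1mm] \pi\sqrt q\,\log(p/k)/(n\epsilon)&\text{if }\epsilon\ll\sqrt{k\log(p/k)/n}.\end{cases}$$
Equation (5) describes the whole transition between them.

(b) *Privacy removes the all-or-nothing transition.* In the first regime, $\theta_q$ does not depend on $q$ to first order. In the second, suppose that $k\to\infty$ and $\theta=z\theta_k$ for a fixed $z\in(0,1)$. The largest recoverable fraction of the support is then $z^2$.

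(c) *Exact recovery is free above an explicit budget.* Let $k=p^{b+o(1)}$ with $b\in(0,1)$, and let $c_b$ solve $2\mathbb Eh_{c_b}(\zeta)=(1-\sqrt b)/(1+\sqrt b)$. Then $\theta^\star\sim\theta_{\rm np}$ if and only if $\epsilon\ge(2c_b-o(1))\sqrt k\,\theta_{\rm np}$.

The proof uses the double change of measure of Azize et al. (2025), in the following form. We write $P^n[E]$ for the probability that the output lies in $E$ when the records are i.i.d. with law $P$.

**Lemma 1 (Double change of measure).** *Let $\mathcal M$ be $\epsilon$-DP, and let $P,P',P''$ be laws of a record with $P'\ll P''$. Let $(x_i,x_i')_{i\le n}$ be i.i.d. draws from a coupling of $P$ and $P'$, and set*
$$\Lambda\triangleq\sum_{i=1}^n\Big(\epsilon\,\mathbf 1\{x_i\ne x_i'\}+\log\frac{dP'}{dP''}(x_i')\Big).$$
*Then $P^n[E]\le e^{t}\,(P'')^n[E]+\Pr[\Lambda>t]$ for every event $E$ and every $t$.*

*Proof.* A change of measure followed by group privacy gives
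$$(P'')^n[E]\ge\mathbb E\Big[\mathcal M_{x'}(E)\prod_i\frac{dP'}{dP''}(x'_i)^{-1}\Big]\ge\mathbb E\big[e^{-\Lambda}\mathcal M_x(E)\big]\ge e^{-t}\big(P^n[E]-\Pr[\Lambda>t]\big).\qquad\blacksquare$$

**Proof of Theorem 1.** The classes $\mathcal B(\theta)$ are nested, so we may take $\theta$ equal to its upper bound. Let $P_A$ be the law of a record when $\beta=\theta\mathbf 1_A$. We draw $S$ uniformly among the $k$-subsets of $[p]$ and bound the average success probability. For large $n$, all the vectors $\theta\mathbf 1_S$ lie in $\mathcal B(\theta)$. Steps 1–3 prove (a).

*Step 1: Hiding $q$ variables.* Draw a uniform $q$-subset $U$ of $S$, independently of the data and the output given $S$, and let $C=S\setminus U$. Then
$$\Pr[\,|\hat S\cap S|\ge q\,]\le 2^k\,\mathbb E\,P_S^n[U\subseteq\hat S].$$

*Step 2: Removing their signal.* We apply Lemma 1 with $P=P_S$ and $P''=P_C$. Lemma 3 in Appendix B supplies a law $P'$ and a coupling such that $\Pr[\Lambda>(1-\eta/2)H]=o(2^{-k})$. Hence
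$$P_S^n[U\subseteq\hat S]\le e^{(1-\eta/2)H}P_C^n[U\subseteq\hat S]+o(2^{-k}).$$

*Step 3: Counting.* Given $C$, the set $U$ is a uniform $q$-subset of $[p]\setminus C$, and $P_C$ does not depend on it. Since $|\hat S|\le k$,
$$\mathbb E\,P_C^n[U\subseteq\hat S]\le\big(k/(p-k)\big)^q=e^{-(1-o(1))H}.$$
As $k=o(H)$, the three displays prove (a).

*Step 4: Exact recovery.* Along indices with $\theta^\star=\theta_k$, apply (a) with $q=k$. Along the others, $\theta=(1-\eta)\theta_{\rm np}$, and recovery fails even without privacy (Lemma 4). $\blacksquare$

**Key Changes in Proof.** A packing argument (Hardt and Talwar, 2010) charges $\epsilon\,\mathrm{TV}(P_S,P_C)$ per record, while a Fano argument charges $\mathrm{KL}(P_S,P_C)$. Lemma 1 charges $\epsilon\,\mathrm{TV}(P_S,P')+\mathrm{KL}(P',P_C)$, the quantity that Azize et al. (2025) optimise for Bernoulli bandits. We obtain $P'$ by clipping the linearised likelihood ratio, as in the tests of Huber (1965) and Canonne et al. (2019). The two costs then become the two terms on the right of (3).

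## 4 Algorithm Design and Recovery Analysis

We attach to each signed support a set of typical datasets. The algorithm scores a candidate by the number of records that must be edited to reach such a set.

**Parameters.** Fix $\eta\in(0,1]$. For partial recovery we set $\theta=(1+\eta)\theta_q$. For exact recovery we set $q=k$ and $\theta=(1+\eta)\theta^\star$. Choose $M\ge1$ with $\mathbb E\psi_M(\zeta)^2\ge1-\eta/20$, and let
$$K=\frac{4M}{\eta},\qquad\gamma=\frac1{16K^2},\qquad\kappa=\frac{\eta\gamma}{60M},\qquad\alpha=\frac\kappa5 .$$
Choose an integer $m\ge4/\kappa$ with $24M\sqrt m\,e^{-m\kappa^2/4}\le\kappa$. These constants depend only on $\eta$. The following quantities depend on $n$:
$$\omega=\sqrt{\log(p/k)},\qquad c=\min\Big\{M,\frac\epsilon{2\rho_0}\Big\},\qquad f=\frac{\psi_c}{c},\qquad\lambda=c\rho_0,$$
$$\mu=\mathbb E\,\zeta f(\zeta),\qquad v=\mathbb Ef(\zeta)^2,\qquad B=\frac H\lambda+\frac{n\lambda v}2 .$$
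Note that $|f|\le1$, $\lambda\le\epsilon/2$ and $\lambda\to0$.

**Statistics.** Fix a *pilot* $\tilde\beta\in\mathbb R^p$ whose support $J$ has at most $k$ elements. Let $\mathcal U_j$ be the set of vectors with exactly $j$ nonzero entries, each equal to $\pm1/\sqrt j$. For $u\in\mathcal U_j$, define
$$Z_u(X,Y)\triangleq\langle u,X\rangle\big(Y-\langle X,\tilde\beta\rangle+\langle u,\tilde\beta\rangle\langle u,X\rangle\big),\qquad T_u(x)\triangleq\sum_{i=1}^nf(Z_u(x_i)).$$
For a tuple $(u_1,\dots,u_m)$, define the following functions of one record:
$$f_b\triangleq f(Z_{u_b}),\qquad\bar f\triangleq\frac1m\sum_{b=1}^m f_b,\qquad g_b\triangleq(f_b-\bar f)\,\mathbf 1\{|\bar f|\le\kappa\}.$$
On *every* record, they satisfy
$$\sum_{b=1}^mg_b=0\qquad\text{and}\qquad|g_b|\le1+\kappa.\tag{6}$$

**Typical datasets.** A *signed support* is a vector $s\in\{-1,0,1\}^p$ with $k$ nonzero entries. We call $u$ *aligned* with $s$ if $u_is_i>0$ for all $i\in\operatorname{supp}u$. We call $u$ *null* for $s$ if their supports are disjoint. Let
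$$a_j=\log\tbinom kj+j\omega,\qquad a_j'=\log|\mathcal U_j|+j\omega .$$
The set $\mathcal T_s$ consists of the datasets $x$ that satisfy the following for all $1\le j\le q$, with $y=j/q$.

- **(T1)** Every aligned $u\in\mathcal U_j$ and every null $u'\in\mathcal U_j$ satisfy
$$\sum_i\psi_M(Z_u(x_i))\ge(1-\tfrac\eta{10})n\theta\sqrt j-(1+\tfrac\eta{10})\sqrt{2na_j},\qquad \sum_i\psi_M(Z_{u'}(x_i))\le(1+\tfrac\eta{10})\sqrt{2na'_j}.$$
- **(T2)** The null vectors satisfy
$$\sum_{u\in\mathcal U_j\text{ null}}\exp\big(\lambda\sqrt y\,T_u(x)\big)\le\exp(y\lambda B+\kappa H).$$
- **(T3)** Whenever $u_1,\dots,u_m\in\mathcal U_j$ have pairwise disjoint supports that avoid $J$, with $u_1$ aligned and the others null,
$$\sum_ig_1(x_i)+\frac1m\sum_{b\ge2}T_{u_b}(x)\ge(1-\kappa)\mu n\theta\sqrt j-2\kappa\sqrt{nH}.$$

For a $q$-subset $U$ of $[p]$ and $t\geq 0$, define the distance and the *list*
$$d_U(x)\triangleq\epsilon\min\{d_{\rm Ham}(x,x'):\ x'\in\mathcal T_s\text{ for some }s\text{ with }U\subseteq\operatorname{supp}s\},\qquad\mathcal L(x,t)\triangleq\{U:d_U(x)\le t\}.$$
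The minimum of the empty set is $\infty$. We call a minimising pair $(s,x')$ a *witness* for $U$. The sets $\mathcal T_s$ are semialgebraic, so $d_U$ is measurable.

**Proposition 2 (List-size inequality).** *For all large $n$, uniformly over all datasets $x$ and all pilots:*

*(a) $\log|\mathcal L(x,t)|\le t^2/(4\gamma H)+o(H)$ for all $t\ge0$, where the remainder does not depend on $t$;*

*(b) $\log|\mathcal L(x,t)|\le(1-\kappa)t$ for all $t\ge\gamma H$.*

**Discussions.** The slope in (b) is the one that privacy requires. If a selector outputs $U$ with high probability on some dataset within $t/\epsilon$ edits of $x$, then it outputs $U$ on $x$ with probability at least about $e^{-t}$. This can hold for only about $e^t$ candidates. Since privacy is a worst-case constraint, we need the bound for all $x$.

**Proof Sketch.** Part (a) compares two witnesses using (T1). For (b), we extract from a long list $m$ witnesses and $m$ directions, each aligned with one witness and null for the others. By (T2), a longer list lets us choose directions with smaller null statistics. By (T3), each $g_b$ then has a large sum on its own witness. By (6), some $g_b$ has a nonpositive sum on $x$, so its witness is far from $x$. The complete proof is in Appendix C.

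**Algorithm Design.** Let $t_1\triangleq\alpha\gamma H/2$ and
$$\varphi(t)\triangleq\alpha t+(1-3\alpha)(t-t_1)_+ .$$

> **Algorithm 1: Two-slope private selection**
>
> **Input:** $n$ main records $x$, and $n_0=o(n)$ further records.
>
> 1. Compute an $\epsilon$-DP pilot $\tilde\beta$ from the further records (Lemma 7).
> 2. Give each $q$-subset $U$ of $[p]$ the weight $w_U(x)=\exp(-\varphi(d_U(x)))$.
> 3. Give the empty set the weight $w_\emptyset=\exp(-\alpha t_1/4)$.
> 4. Output a set with probability proportional to its weight.

Scoring by edit distance is the inverse sensitivity principle (Asi and Duchi, 2020), which also underlies the reductions from privacy to robustness (Hopkins et al., 2023; Asi et al., 2023). The standard weights are $e^{-d_U/2}$, because half of the budget is reserved for the normalising constant. Under strong privacy, halving the budget doubles the threshold $\theta_q$. In Algorithm 1, Proposition 2 forces almost all of the weight onto outputs whose weights vary slowly. The normalising constant therefore uses only $2\alpha\epsilon$ of the budget.

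**Proposition 3 (Privacy analysis).** *For all large $n$, Algorithm 1 is $\epsilon$-DP.*

The proof is in Appendix D. For the finitely many remaining $n$, we output $\emptyset$.

**Theorem 4 (Upper bound).** *Fix $\eta\in(0,1]$. There are $\epsilon$-DP selectors, using $n$ records in total, with the following guarantees.*

*(a) If $\theta\ge(1+\eta)\theta_q$, then $\inf_{\beta\in\mathcal B(\theta)}\Pr_\beta\big[\,|\hat S|=q\text{ and }|\hat S\setminus S|\le\eta q\,\big]\to1$.*

*(b) If $\theta\ge(1+\eta)\theta^\star$, then $\inf_{\beta\in\mathcal B(\theta)}\Pr_\beta[\hat S=S]\to1$.*

**Comments.** (a) Theorems 1 and 4 match, since $\eta$ is arbitrary. The selector knows neither the signs nor the magnitudes of the coefficients, and the records are unbounded.

(b) In terms of rates,
$$\theta^\star\asymp\sqrt{\frac{\log p}n}+\frac{\sqrt k\,\log(p/k)}{n\epsilon}.$$
When $\epsilon\to0$, this is $o\big(\sqrt{\log(p)/(n\epsilon)}\big)$. So, in our model, the order required by the earlier analyses of best subset selection is not optimal.

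**Proof Sketch.** With high probability, the dataset is typical for the true signed support, so some candidate has weight one. Proposition 2 then confines the output to $\mathcal L(x,t_1)$, whose members contain few false variables. Above $\theta_{\rm np}$, even a single false variable costs enough edits to be excluded. The complete proof is in Appendix E.

## 5 Discussions and Future Works

We have located the thresholds for exact and partial support recovery under pure DP, including their constants. Both are governed by the function $D_\epsilon$, which is quadratic for weak signals and linear for signals that are strong relative to $\epsilon$.

Our results assume an isotropic Gaussian design, a known sparsity and noise level, and $k\log(pR)=o(n\epsilon)$. They do not give the sharp constant under approximate DP. They also leave open what can be achieved in polynomial time. The information-computation gaps for private sparse mean estimation (Georgiev and Hopkins, 2022) indicate that efficient selectors may need a stronger signal.

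## Appendix A. Outline

- Appendix B proves the lemmas needed for Theorem 1.
- Appendix C proves Proposition 2.
- Appendix D proves Proposition 3.
- Appendix E proves Theorem 4.
- Appendix F states the standard results that we use.

## Appendix B. Lower Bound Proof

Let $G,G'$ be independent standard Gaussians. We write $\mathbb E_\rho$ for expectation over $(G,W)$ when $W=\rho G+G'$. The likelihood ratio with respect to $\rho=0$ is
$$L_\rho=\exp(\rho GW-\rho^2G^2/2).$$
Under $\mathbb E_0$, the product $GW$ has the law of $\zeta$.

**Lemma 2 (Linearisation).** *For $0\le\rho\le1/2$, we have $\mathbb E_0(L_\rho-1-\rho GW)^2\le4\rho^4$. Consequently, let $F$ be a bounded function of $(G,W)$ and of further independent variables whose law does not depend on $\rho$. Then*
$$\big|\mathbb E_\rho F-\mathbb E_0F-\rho\,\mathbb E_0[GWF]\big|\le2\rho^2\|F\|_\infty .$$

*Proof.* We have $\mathbb E_0L_\rho^2=\mathbb Ee^{\rho^2G^2}=(1-2\rho^2)^{-1/2}$ and $\mathbb E_0[L_\rho GW]=\mathbb E_\rho[GW]=\rho$. The mean square therefore equals $(1-2\rho^2)^{-1/2}-1-\rho^2$. Its ratio to $\rho^4$ is a power series with positive coefficients, and this ratio is below $4$ at $\rho=1/2$. The second claim follows from the Cauchy–Schwarz inequality. $\blacksquare$

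**Lemma 3 (Cost of removing the signal).** *Let $\theta=(1-\eta)\theta_q$, and let $C\subset S$ with $|S\setminus C|=q$. In Lemma 1 with $P=P_S$ and $P''=P_C$, one can choose $P'$ and the coupling so that $\Pr[\Lambda>(1-\eta/2)H]=o(2^{-k})$, uniformly in $S$ and $C$.*

*Proof.* Set
$$\rho=\theta\sqrt q,\qquad G=\langle\mathbf 1_{S\setminus C},X\rangle/\sqrt q,\qquad W=Y-\theta\langle\mathbf 1_C,X\rangle .$$
Under $P_C$, the variables $G$ and $W$ are independent standard Gaussians, and $dP_S/dP_C=L_\rho$. Moreover $\rho\to0$, and convexity gives $nD_\epsilon(\rho)\le(1-\eta)H$.

Since $k=o(H)$, it suffices to prove a bound $e^{-c_1H}$ for some constant $c_1>0$. By passing to subsequences, we may assume that $\epsilon/\rho$ either tends to infinity or stays bounded.

*Case 1: $\epsilon/\rho\to\infty$.* Take $P'=P_S$ and $x_i'=x_i$. Here $n\rho^2/2\sim nD_\epsilon(\rho)$. With $z=\eta/4$,
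$$\mathbb Ee^{z\Lambda}=\big(1-z(1+z)\rho^2\big)^{-n/2}\le\exp\big(z(1+z)(1-\eta+o(1))H\big).$$
Markov's inequality bounds the probability by $\exp(-(\eta^2/16-o(1))H)$.

*Case 2: $\epsilon=O(\rho)$.* Now $\epsilon\to0$. Let $w=\psi_{\epsilon/2}(\rho GW)$ and $dP'=(1+w)\,dP_C$. This is a probability measure, because $w$ is symmetric under $P_C$ and $|w|\le1/2$. By symmetry,
$$\mathrm{KL}(P',P_C)=\sum_{i\ge1}\frac{\mathbb E_0w^{2i}}{2i(2i-1)}\le(1+\epsilon^2)\frac{\mathbb E_0w^2}2 .$$
By Lemma 2,
$$\epsilon\,\mathrm{TV}(P_S,P')=\frac\epsilon2\,\mathbb E_0|L_\rho-1-w|\le\frac\epsilon2\,\mathbb E_0|\rho GW-w|+\epsilon\rho^2 .$$
By (3), the sum of these two costs is at most $(1+\epsilon^2)D_\epsilon(\rho)+\epsilon\rho^2$. By (4), this is $(1+o(1))D_\epsilon(\rho)$.

Under a maximal coupling, we thus have $\mathbb E\Lambda\le(1-\eta+o(1))H$. Since $|\log(1+w)|\le2|w|$, each summand of $\Lambda$ is bounded by $2$ in absolute value. Its second moment is at most
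$$2\epsilon^2\,\mathrm{TV}(P_S,P')+12\,\mathbb E_0w^2=O(H/n).$$
Bernstein's inequality with exponent $c_1H$, for a small enough constant $c_1$, completes the proof. $\blacksquare$

The next fact is classical. We include a proof that covers our regime.

**Lemma 4 (Non-private converse).** *If $\theta=(1-\eta)\theta_{\rm np}$, $S$ is uniform and $\beta=\theta\mathbf 1_S$, then every selector has $\Pr[\hat S=S]\to0$.*

*Proof.* Maximum likelihood maximises this probability, so it suffices to find a set that is more likely than $S$. Let $X^j\in\mathbb R^n$ be the $j$-th column of the design. Swapping $i\in S$ for $j\notin S$ increases the likelihood if
$$\langle\xi,X^j-X^i\rangle>\tfrac\theta2\|X^j-X^i\|_2^2 .$$
Since $\log p=o(n)$, chi-square concentration shows that the right side is $(1+o_P(1))n\theta$, uniformly in $i\ne j$.

Given $\xi$, the variables $\langle\xi,X^j\rangle/\|\xi\|_2$ are independent standard Gaussians. The maximum of $N$ such variables is $\sqrt{2\log N}+O_P(1)$, uniformly in $N\ge1$. So the largest left side is $(1+o_P(1))n\theta_{\rm np}$, and an improving swap exists with probability tending to one. $\blacksquare$

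## Appendix C. List-Size Inequality Proof

This appendix makes no assumption on the distribution of the data or on the accuracy of the pilot.

**Lemma 5 (Calibration).** *We have*
$$\mu\ge\frac1{2M},\qquad n\lambda^2v\le2H,\qquad\sqrt{nH}\le MB,\qquad\mu n\theta\sqrt q\ge(1+0.9\eta)B .$$

*Proof.* Since $c\le M$, we have $|f|\ge|\psi_M|/M$. Hence $\mu\ge1/(2M)$ and $v\ge1/(2M^2)$. It follows that $B\ge\sqrt{2nHv}\ge\sqrt{nH}/M$.

By (3),
$$n\rho_0\lambda\mu-\tfrac12n\lambda^2v=n\rho_0^2\,\mathbb Eh_c(\zeta).\tag{7}$$
If $c=\epsilon/(2\rho_0)$, the right side equals $H$. If $c=M$, it is at most $H$ by monotonicity in $c$, and it is at least $(1-\eta/20)n\rho_0^2/2\ge(1-\eta/20)H$ by (4). In both cases it lies in $[(1-\eta/20)H,H]$.

The inequality $h_c\ge\psi_c^2/2$ now gives $n\lambda^2v\le2H$. Dividing (7) by $\lambda$ gives $n\rho_0\mu\ge(1-\eta/20)B$. The last claim follows from $\theta\sqrt q\ge(1+\eta)\rho_0$. $\blacksquare$

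Let $j_0=k/\omega$ for partial recovery, and $j_0=0$ for exact recovery.

**Lemma 6 (Separation).** *For all large $n$, the following holds. Let $x\in\mathcal T_s$ and $x'\in\mathcal T_{s'}$. If $\operatorname{supp}s\setminus\operatorname{supp}s'$ has at least $j$ elements, where $j_0<j\le q$, then*
$$\epsilon\,d_{\rm Ham}(x,x')\ge\frac HK\sqrt{j/q}.$$

*Proof.* We first show that, uniformly in $j$,
$$\sqrt{2na_j}+\sqrt{2na_j'}\le(1+o(1))\frac{n\theta\sqrt j}{1+\eta}.\tag{8}$$
For exact recovery, this follows from $a_j\le j(\log k+\omega)$, $a_j'\le j(\log(2p)+\omega)$ and $\theta\ge(1+\eta)\theta_{\rm np}$.

For partial recovery, the condition $j>k/\omega$ gives
$$a_j\le j(\log(e\omega)+\omega),\qquad a_j'\le j(\log(p/k)+\log(2e\omega)+\omega).$$
Also, $\theta_q\ge\sqrt{2\log(p/k)/n}$ by (4). Since $\omega=o(\log(p/k))$, we again obtain (8).

Now pick $u\in\mathcal U_j$ aligned with $s$ and null for $s'$. By (T1) and (8),
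$$2M\,d_{\rm Ham}(x,x')\ge\sum_i\big(\psi_M(Z_u(x_i))-\psi_M(Z_u(x'_i))\big)\ge\Big(1-\frac\eta{10}-\frac{1+\eta/10}{1+\eta}-o(1)\Big)n\theta\sqrt j\ge\frac\eta4\,n\theta\sqrt j .$$
Finally, (4) gives $n\theta\sqrt q\ge n\rho_0\ge2H/\epsilon$. $\blacksquare$

**Proof of Proposition 2(a).** Suppose that the list is nonempty. Fix one member, and let $S_0$ be the support of its witness. Any two witness datasets are within $2t/\epsilon$ edits of each other. By Lemma 6, every member $U$ satisfies
$$|U\setminus S_0|\le k/\omega+q(2Kt/H)^2 .$$
There are at most $2^k$ choices of $U\cap S_0$. Counting the choices of $U\setminus S_0$ with (2) gives $\log|\mathcal L(x,t)|\le4K^2t^2/H+o(H)$. This is the claim, since $4K^2=1/(4\gamma)$. $\blacksquare$

**Proof of Proposition 2(b).** Write $\mathcal L=\mathcal L(x,t)$ and $N=\log|\mathcal L|$. Suppose for contradiction that $t\ge\gamma H$ and $N>(1-\kappa)t$. By (2), $\gamma H/2\le N\le2H$ for large $n$. Fix a witness for each member of $\mathcal L$.

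*Step 1: Passing to a spread sublist.* We use the standard maximal-core argument for spread set families (see Alweiss et al., 2021). Call $C\subseteq[p]$ *dense* if at least $\omega^{-|C|}|\mathcal L|$ members of $\mathcal L$ contain it. The empty set is dense. Take a maximal dense set $C$, and let $\mathcal L_C$ consist of the members that contain it. Then
$$\log|\mathcal L_C|\ge N-k\log\omega=N-o(H).\tag{9}$$
By maximality, each coordinate outside $C$ lies in at most a fraction $1/\omega$ of the members of $\mathcal L_C$.

Set $\ell=q-|C|$, $j=\lceil\ell-k/\sqrt\omega\,\rceil$ and $y=j/q$. Since $|\mathcal L_C|\le\binom p\ell$, equations (2) and (9) give, for large $n$,
$$N\le yH+o(H)\qquad\text{and}\qquad\gamma/4\le y\le1.\tag{10}$$

*Step 2: Finding disjoint directions.* Draw $U_1,\dots,U_m$ independently and uniformly from $\mathcal L_C$. Let $(s^b,x^b)$ be the witness of $U_b$, and let $S_b=\operatorname{supp}s^b$.

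The set $J\cup\bigcup_{b'\ne b}S_{b'}$ has at most $mk$ elements and is independent of $U_b$. In expectation, it therefore meets $U_b\setminus C$ in at most $mk/\omega$ elements. By Markov's inequality, all $m$ of these intersections have size at most $k/\sqrt\omega$, with probability at least $1-m^2/\sqrt\omega$.

On this event, we can choose $u_b\in\mathcal U_j$ aligned with $s^b$ and supported in
$$U_b\setminus\Big(C\cup J\cup\bigcup_{b'\ne b}S_{b'}\Big).$$
These supports are pairwise disjoint and avoid $J$. Each $u_b$ is null for $s^{b'}$ whenever $b'\ne b$.

*Step 3: Making the null statistics small.* Let
$$Q\triangleq\sqrt y\,B+\frac{2\kappa H-N}{\lambda\sqrt y}.$$
Since $\lambda B\ge H$, (10) shows that $Q\ge0$ for large $n$. Call $u\in\mathcal U_j$ *heavy for $b$* if it is null for $s^b$ and $T_u(x^b)>Q$. By (T2), at most $e^{N-\kappa H}$ vectors are heavy for $b$.

The support of a given vector of $\mathcal U_j$ is contained in $U\setminus C$ for at most $\binom p{\ell-j}=e^{o(H)}$ members $U$ of $\mathcal L_C$. Take $b'\ne b$. By independence and (9), the set $U_{b'}\setminus C$ contains the support of a vector heavy for $b$ with probability at most $e^{-\kappa H+o(H)}$.

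Since $m$ is constant, for large $n$ there is a realisation on which the event of Step 2 holds and
$$T_{u_{b'}}(x^b)\le Q\qquad\text{for all }b'\ne b.\tag{11}$$

*Step 4: Using the zero-sum identity.* Form $g_1,\dots,g_m$ from this tuple. By (6), some $b$ satisfies $\sum_ig_b(x_i)\le0$. The datasets $x$ and $x^b$ differ in at most $t/\epsilon$ records. Using $\lambda\le\epsilon/2$, $t<N/(1-\kappa)$ and $N\le2H$, we get
$$\sum_ig_b(x_i^b)\le\frac{2(1+\kappa)t}\epsilon\le\frac{(1+3\kappa)N}\lambda\le\frac{N+6\kappa H}{\lambda\sqrt y}.$$
On the other hand, apply (T3) to $x^b$ with $u_b$ listed first. Together with (11) and $Q\ge0$, it gives
$$\sum_ig_b(x^b_i)\ge(1-\kappa)\mu n\theta\sqrt j-2\kappa\sqrt{nH}-Q .$$
When we combine the two bounds, $N$ cancels:
$$(1-\kappa)\mu n\theta\sqrt j\le\sqrt y\,B+\frac{8\kappa H}{\lambda\sqrt y}+2\kappa\sqrt{nH}.$$
Divide by $\sqrt yB$, and use Lemma 5, $H/\lambda\le B$ and (10). This yields
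$$(1-\kappa)(1+0.9\eta)\le1+\frac{8\kappa}y+\frac{2M\kappa}{\sqrt y}\le1+\frac{40M\kappa}\gamma .$$
Hence $0.9\eta\le42M\kappa/\gamma=0.7\eta$, which is a contradiction. $\blacksquare$

## Appendix D. Privacy Analysis

**Proof of Proposition 3.** Fix any pilot.

*Step 1: Distant candidates have little weight.* We claim that, for all $x$ and all $t\ge0$,
$$\log|\mathcal L(x,t)|\le\varphi(t)-\alpha t/2+o(H).$$
We apply Proposition 2 on three ranges.

- If $t\le2t_1$, then $t^2/(4\gamma H)\le\alpha t/4$.
- If $2t_1\le t\le\gamma H$, then $t^2/(4\gamma H)\le t/4\le(1-3\alpha)(t-t_1)$.
- If $t\ge\gamma H$, then $t_1\le\alpha t$, so $(1-\kappa)t=(1-5\alpha)t\le(1-3\alpha)(t-t_1)$.

This proves the claim. Since $\varphi$ is $1$-Lipschitz, summing over shells of width one gives, uniformly in $x$,
$$\tau(x)\triangleq\sum_{U:\,d_U(x)>t_1}w_U(x)\le\sum_{i\ge0}|\mathcal L(x,t_1+i+1)|\,e^{-\varphi(t_1+i)}\le e^{-\alpha t_1/2+o(H)}.\tag{12}$$
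In particular, $\tau(x)\le\alpha w_\emptyset/2$ for large $n$.

*Step 2: The normalising constant varies slowly.* Let $\Gamma(x)=w_\emptyset+\sum_Uw_U(x)$, and let $x,x'$ differ in one record. Each $d_U$ is either identically infinite, in which case $w_U=0$, or changes by at most $\epsilon$.

The slope of $\varphi$ is $\alpha$ on $[0,t_1]$ and at most $1-2\alpha$ everywhere. So every weight changes by a factor of at most $e^{(1-2\alpha)\epsilon}$. Moreover, $w_U(x')\le e^{\alpha\epsilon}w_U(x)$ whenever $d_U(x)\le t_1$. Using $e^\epsilon-1\le2\epsilon$, we obtain
$$\Gamma(x')\le e^{\alpha\epsilon}\Gamma(x)+(e^\epsilon-1)\tau(x)\le(e^{\alpha\epsilon}+\alpha\epsilon)\Gamma(x)\le e^{2\alpha\epsilon}\Gamma(x).$$

*Step 3: Combining the bounds.* The probability of each output changes by a factor of at most $e^{(1-2\alpha)\epsilon}e^{2\alpha\epsilon}=e^\epsilon$. Thus Lines 2–4 are $\epsilon$-DP in the main records, for every pilot. The further records affect the output only through the $\epsilon$-DP pilot. The two groups of records are disjoint, so the whole algorithm is $\epsilon$-DP. $\blacksquare$

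## Appendix E. Recovery Analysis Proof

**Lemma 7 (Pilot).** *There are $r\to0$, $n_0=o(n)$ and an $\epsilon$-DP estimator $\tilde\beta$ with at most $k$ nonzero entries, computed from $n_0$ records, such that $\Pr_\beta[\|\tilde\beta-\beta\|_2\le2r]\to1$. The convergence is uniform over $k$-sparse $\beta$ with $\|\beta\|_2\le R$.*

*Proof.* Let $r=(k\log(pR)/(n\epsilon))^{1/6}$ and $n_0=\lceil rn\rceil$. The $k$-sparse vectors of norm at most $R$ have an $r$-net $\mathcal N$, made of $k$-sparse vectors, with
$$\log|\mathcal N|\le k\log(3pR/r)=o(n_0\epsilon r^4).$$
Give $\beta'\in\mathcal N$ the score $\#\{i:|Y_i-\langle X_i,\beta'\rangle|\le1\}$, and draw $\tilde\beta$ by the exponential mechanism.

The expected score is $n_0\chi(\|\beta'-\beta\|_2)$, where $\chi(z)=\Pr[\,|G|\le(1+z^2)^{-1/2}]$. The function $\chi$ is decreasing, and $\Delta\triangleq\chi(r)-\chi(2r)$ is of order $r^2$. By Hoeffding's inequality, all scores are within $n_0\Delta/4$ of their means, except with probability $2|\mathcal N|e^{-n_0\Delta^2/8}\to0$.

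On this event, every point farther than $2r$ from $\beta$ scores at least $n_0\Delta/2$ below the net point nearest to $\beta$. The mechanism picks such a point with probability at most $|\mathcal N|e^{-\epsilon n_0\Delta/4}\to0$. $\blacksquare$

**Lemma 8 (The data are typical).** *Let $s=\operatorname{sign}\beta$. Then $\Pr_\beta[x\in\mathcal T_s]\to1$, uniformly over $\beta\in\mathcal B(\theta)$ and over fixed pilots with $\|\tilde\beta-\beta\|_2\le2r$.*

*Proof.* For a unit vector $u$, split $\beta-\tilde\beta$ into its components along $u$ and orthogonal to $u$. This gives
$$Z_u=\langle u,\beta\rangle G^2+\sigma_uGG',\qquad1\le\sigma_u^2\le1+4r^2,\tag{13}$$
where $G=\langle u,X\rangle$ and $G'$ are independent standard Gaussians. If $u\in\mathcal U_j$ is null, then $\langle u,\beta\rangle=0$. If it is aligned, then $\langle u,\beta\rangle\ge\theta\sqrt j$. All the $o(1)$ terms below are uniform in $j$ and in the directions.

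*Condition (T1).* For null $u$, the variable $\psi_M(Z_u)$ is centred and has second moment at most $1+o(1)$.

For aligned $u$, it is bounded below by $\psi_M(\sigma_uGW)$, where $W=\rho G+G'$ and $\rho=\theta\sqrt j/\sigma_u=o(1)$. This lower bound has second moment at most $1+o(1)$. By Lemma 2, its mean is at least
$$\rho\,\mathbb E[\zeta\psi_M(\sigma_u\zeta)]-2M\rho^2\ge(1-\eta/20)\rho-2M\rho^2\ge(1-\eta/10)\theta\sqrt j$$
for large $n$.

Since $a_j$ and $a'_j$ are $o(n)$, Bernstein's inequality shows that the two inequalities in (T1) fail with probabilities at most $e^{-a_j}$ and $e^{-a'_j}$, respectively. A union bound over $j$ and the directions gives a total of at most $2\sum_{j\ge1}e^{-j\omega}\to0$.

*Condition (T2).* For null $u$, the variable $f(Z_u)$ is symmetric and bounded by one. Its second moment is at most $\sigma_u^2v$. Since $\lambda\to0$,
$$\mathbb Ee^{\lambda\sqrt yf(Z_u)}\le1+\big(\cosh(\lambda\sqrt y)-1\big)\sigma_u^2v\le\exp\big((1+o(1))y\lambda^2v/2\big).$$
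We have $\log|\mathcal U_j|\le yH+2k$ by (2), and $n\lambda^2v\le2H$ by Lemma 5. The sum in (T2) therefore has expectation at most $\exp(y\lambda B+o(H))$. By Markov's inequality and a union bound over $j$, (T2) fails with probability at most $qe^{-\kappa H+o(H)}\to0$.

*Condition (T3).* The left side of (T3) equals $\sum_iF(x_i)$, where
$$F=(1-1/m)f_1-A,\qquad A=(f_1-\bar f)\,\mathbf 1\{|\bar f|>\kappa\}.$$
Here $|A|\le2$ and $|F|\le1$.

The variables $G_b=\langle u_b,X\rangle$ are independent standard Gaussians, because the supports are disjoint. The supports avoid $J$, so $\langle u_b,\beta-\tilde\beta\rangle=\langle u_b,\beta\rangle$. This inner product is zero for $b\ge2$, and it lies in $[\theta\sqrt j,2r]$ for $b=1$. Consequently,
$$Z_{u_b}=\sigma G_bW,\qquad W=\rho G_1+G',\qquad\sigma=\sigma_{u_1},\qquad\rho=\langle u_1,\beta\rangle/\sigma=o(1),$$
where $G'$ is a standard Gaussian independent of $G_1,\dots,G_m$.

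We first bound the mean of $F$. Under $\mathbb E_0$ and given $W$, the variables $f_1,\dots,f_m$ are independent and symmetric. Hence $\mathbb E_0F=0$, and Hoeffding's inequality gives $\mathbb E_0A^2\le8e^{-m\kappa^2/2}$. By the Cauchy–Schwarz inequality, the choice of $m$ and $\mu\ge1/(2M)$,
$$\mathbb E_0[G_1WF]\ge(1-1/m)\mu-3e^{-m\kappa^2/4}\ge(1-\kappa/2)\mu .$$
Applying Lemma 2 to $F$ and to $A^2$ gives, for large $n$,
$$\mathbb E_\rho F\ge(1-\kappa)\mu\theta\sqrt j\qquad\text{and}\qquad\mathbb E_\rho A^2\le9e^{-m\kappa^2/2}.$$

We control the fluctuations of the two parts of $F$ separately. There are at most $2^k$ aligned vectors $u_1$. Bernstein's inequality with exponent $k\omega$ shows that, with probability tending to one, all the sums $\sum_if_1(x_i)$ are within $o(\sqrt{nH})$ of their means.

There are at most $e^{(1+o(1))mH}$ tuples. Bernstein's inequality with exponent $2mH$ shows that, with probability tending to one, all the sums $\sum_iA(x_i)$ deviate from their means by at most
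$$6\sqrt m\,e^{-m\kappa^2/4}\sqrt{nH}+4mH\le(\kappa+o(1))\sqrt{nH}.$$
The total deviation is at most $2\kappa\sqrt{nH}$ for large $n$, which proves (T3). $\blacksquare$

**Proof of Theorem 4.** Setting aside $o(n)$ records multiplies $\theta_{\rm np}$ by $1+o(1)$. The same holds for $\theta_q$, by convexity of $D_\epsilon$. After halving $\eta$, it therefore suffices to analyse Algorithm 1 as stated. Since the classes $\mathcal B(\theta)$ are nested, we may take $\theta$ as in Section 4. Privacy follows from Proposition 3.

The pilot is independent of the main records. By Lemmas 7 and 8, we have $x\in\mathcal T_{\operatorname{sign}\beta}$ with probability tending to one. We condition on the pilot and on such an $x$.

Every $q$-subset of $S$ has weight one, so $\Gamma(x)\ge1$. By (12), the output lies in $\mathcal L(x,t_1)$ except with probability at most $w_\emptyset+\tau(x)\to0$. Take $U\in\mathcal L(x,t_1)$, and let $\ell=|U\setminus S|$. If $\ell>j_0$, Lemma 6 applied to a witness of $U$ and to $x$ gives
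$$\sqrt{\ell/q}\le\frac{K\,d_U(x)}H\le\frac{Kt_1}H=\frac\alpha{32K}.\tag{14}$$
Hence $\ell\le\eta q$ for large $n$, which proves (a).

For (b), we have $q=k$ and $j_0=0$, so (14) holds for every $U\ne S$ in the list. Write $y=\ell/k$. Each such $U$ has weight at most $\exp(-\alpha H\sqrt y/K)$. Since $\sqrt y\log(e/y)$ is bounded on $(0,1]$, the number of such $U$ with a given $\ell$ is at most
$$\binom k\ell\binom p\ell\le\exp\big(yH+2ky\log(e/y)\big)\le\exp\Big(H\sqrt y\Big(\frac\alpha{32K}+o(1)\Big)\Big).$$
Finally, $H\sqrt y\ge\ell\log(p/k)$. For large $n$, the total weight of the incorrect members of the list is therefore at most
$$\sum_{\ell\ge1}\exp\Big(-\frac\alpha{2K}\,\ell\log(p/k)\Big),$$
which tends to zero. This proves (b). $\blacksquare$

## Appendix F. Existing Technical Results

**Bernstein's inequality** (Boucheron et al., 2013). Let $V_1,\dots,V_n$ be i.i.d. with $|V_i|\le b$ and $\mathbb EV_i^2\le\nu$. For every exponent $t>0$,
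$$\Pr\Big[\sum_i(V_i-\mathbb EV_i)>\sqrt{2n\nu t}+bt\Big]\le e^{-t}.$$
The same bound holds for the lower tail.

**Hoeffding's inequality** (Boucheron et al., 2013). Consider $n$ independent variables, each taking values in an interval of length $b$. Their average deviates from its mean by more than $z$ with probability at most $2e^{-2nz^2/b^2}$.

**Exponential mechanism** (McSherry and Talwar, 2007). Let $\mathcal N$ be a finite set, and suppose that the score of each element changes by at most one when a record is replaced. Sampling an element with probability proportional to $\exp(\epsilon\cdot\text{score}/2)$ is $\epsilon$-DP. The sampled score is at least $z$ below the maximum with probability at most $|\mathcal N|e^{-\epsilon z/2}$.
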